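# ℓ₁ minimisation with random errors and an arbitrary matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the error of ℓ₁ minimisation when the matrix is arbitrary and the noise is random. Our main result concerns regression with $p$ parameters and independent symmetric errors of variance $\eta^2$ and positive continuous density. For every design matrix and every number of observations, the least absolute deviations fit has mean euclidean error $O(\eta\sqrt p\log 2p)$. This is within a logarithm of least squares, and a factor $\sqrt{\log p}$ is unavoidable. Under the restricted isometry property we also allow gross errors. The same method determines how far instance optimality in probability extends to restricted isometry matrices with random column signs.

## 1 Introduction

Let $\Phi$ be a matrix mapping $\mathbb R^N$ onto $\mathbb R^d$. We denote its kernel by $E$ and put $p=\dim E=N-d\ge1$. We study the decoder

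$$\Delta_1(y)=\operatorname{Argmin}\{\|z\|_1:\ \Phi z=y\}.\tag{1}$$

It has no parameters, and in particular it uses no information about the noise.

Let $\Sigma_k$ be the set of vectors with at most $k$ non-zero coordinates, and let $\sigma_k^q(x)$ be the $\ell_q$ distance from $x$ to $\Sigma_k$. We say that $\Phi$ satisfies RIP$(k,\delta)$ if

$$(1-\delta)\|c\|_2^2\le\|\Phi c\|_2^2\le(1+\delta)\|c\|_2^2\qquad\text{for } c\in\Sigma_k .$$

The decoder (1) has two classical uses. In compressed sensing it recovers an almost sparse signal $x$ from $\Phi x$. In regression and error correction [6] we observe $y=X\theta+x+\xi$, where $X$ is an $N\times p$ matrix of rank $p$, $x$ is a sparse vector of gross errors and $\xi$ is noise. If we choose $\Phi$ with kernel $X(\mathbb R^p)$, then $X\hat\theta=y-\Delta_1(\Phi y)$ is the least absolute deviations fit. Its error is

$$h=X\hat\theta-X\theta=x+\xi-\Delta_1(\Phi(x+\xi)).\tag{2}$$

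Our starting point is the following worst case estimate of Wojtaszczyk [22].

**Theorem 1.1.** *If $\Phi$ satisfies RIP$(2k,\delta)$ with $\delta$ small enough, then for all $x$ and $e$*

$$\|\Delta_1(\Phi x+e)-x\|_2\le C\Big(\frac{\sigma_k^1(x)}{\sqrt k}+\|e\|_2+\frac{\min\{\|z\|_1:\Phi z=e\}}{\sqrt k}\Big).$$

It is shown in [22] that the last term cannot be dropped. For Gaussian matrices this term is harmless, which leads to instance optimality in probability ([21], and [8] for subgaussian matrices).

**Theorem 1.2.** *Let $\Phi$ have independent standard Gaussian entries, with $N\ge Cd$ and $k\le cd/\log N$. For each $x$, with high probability, $\|\Delta_1(\Phi x)-x\|_2\le C\sigma_k^2(x)$.*

For a fixed matrix and random noise, these theorems and their successors leave a wide gap.

- Theorem 1.1 does not exploit the randomness of the noise. In regression with Gaussian errors of variance $\eta^2$ and $N\gg p$, its last term is of order $\eta N/\sqrt k$. The error of least squares is of order $\eta\sqrt p$.
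- Later work either estimates this last term, as in [4, 7, 14], or obtains finer results for Gaussian matrices, as in [16, 20].
- In statistics the rate $\eta\sqrt p$ is known under conditions on the design. See [3, 18] for fixed $p$ and vanishing leverages, [12] for growing $p$, and [9] for the Huber estimator with well spread designs. Gross errors together with noise are treated in [13] for Gaussian designs, and in [5] with decoders which use the noise level.

This suggests two questions.

1. How large is the error (2) when nothing is assumed about the design?
2. What remains of Theorem 1.2 for an arbitrary RIP matrix if, as in [15], only the signs of the columns are random?

Our answers are as follows.

1. For every design, $x=0$, and noise of level $\eta$ satisfying a mild density condition,
$$\mathbb E\|h\|_2\le C\eta\sqrt p\,\log 2p$$
(Theorem 2.6). The bound does not depend on $N$, and the noise needs only two moments. There are designs for which the error is at least $c\eta\sqrt{p\log p}$.
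2. Under RIP, and with $\Phi$ of bounded norm, $k$ gross errors of any size add only $C\eta\sqrt k$ to this bound (Theorem 2.7).
3. For every RIP matrix with random column signs, Theorem 1.2 holds in expectation with constant $C\min(\beta\log N,\sqrt{d/k})$. Here $\beta\le\|\Phi\|$ is a restricted norm of $\Phi$ (Theorem 2.8). This order cannot be improved.

## 2 General estimates

We write $v|S$ for the restriction of $v$ to a set $S$, $B_1$ for the unit ball of $\ell_1^N$, and dist for euclidean distance. We put

$$f(y)=\min_{v\in E}\|y-v\|_1=\|\Delta_1(\Phi y)\|_1 .$$

This is a seminorm on $\mathbb R^N$.

The vector $x$ is deterministic. The noise $\xi$ always has independent symmetric coordinates with finite variances. We call it *regular of level $\eta$* if, for each $i$, $\mathbb E\xi_i^2\le\eta^2$ and $\xi_i$ has a density which is at least $1/(\kappa\eta)$ on $[-2\eta,2\eta]$. Necessarily $\kappa\ge4$. Any symmetric law with finite variance and positive continuous density qualifies for some $\kappa$. Unless we say otherwise, constants depend only on $\kappa$ and $\delta$.

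We begin with three remarks about the decoder.

1. If there are several minimisers in (1), we take the lexicographically first. For almost every $\Phi$ there are no ties.

2. Let $z(y)=\Delta_1(\Phi y)$, and vary $y_i$ with the other coordinates fixed. *Then $y_i-z_i(y)$ is the point nearest to $y_i$ in a closed interval, possibly unbounded, which does not depend on $y_i$.*

   To see this, let $z=z(y)$, and suppose $z_i>0$ and $t\ge-z_i$. For $v\in E$ and small $\lambda>0$,
   $$\|z+te_i+\lambda v\|_1-\|z+te_i\|_1\ge\|z+\lambda v\|_1-\|z\|_1\ge0 .$$
   If the left side vanishes and $v\neq0$, then $v$ is lexicographically positive, by the choice of $z$. Convexity now gives $z(y+te_i)=z+te_i$. The case $z_i<0$ is symmetric, and the claim follows.

3. Let $S$ be a set of $k$ largest coordinates of $x$ and let $r=\Delta_1(\Phi(x+\xi))-x$. Since $\|x+r\|_1\le\|x\|_1+f(\xi)$, the triangle inequality gives
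$$\|r\|_1-f(\xi)\le2\|r|S\|_1+2\sigma_k^1(x).\tag{3}$$

We use two known theorems. The first is [11, Theorem 6.13].

**Theorem 2.1.** *If $\Phi$ satisfies RIP$(2k,\delta)$ with $\delta<4/\sqrt{41}$, there is $\rho=\rho(\delta)<1$ such that*
$$\|v|S\|_2\le\rho k^{-1/2}\|v|S^c\|_1+C\|\Phi v\|_2$$
*for all $v\in\mathbb R^N$ and $\#S\le k$.*

It gives $\|v|S\|_1\le\rho\|v|S^c\|_1+C\sqrt k\|\Phi v\|_2$, which can be rearranged as

$$\|v\|_1\le\frac{1+\rho}{1-\rho}\big(\|v\|_1-2\|v|S\|_1\big)+C\sqrt k\,\|\Phi v\|_2.\tag{4}$$

Applied to the $k$ largest coordinates of $v$, it also gives

$$\|v\|_2\le2k^{-1/2}\|v\|_1+C\|\Phi v\|_2.\tag{5}$$

The second is Talagrand's convex distance inequality [19, Theorem 4.1.1].

**Theorem 2.2.** *Let $\varepsilon$ be uniform on $\{-1,1\}^N$, let $A$ be a non-empty subset of this cube, and put*
$$d_T(\varepsilon,A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{\varepsilon'\in A}\sum_{i:\ \varepsilon_i'\ne\varepsilon_i}\alpha_i .$$
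*Then $\mathbb E\exp(d_T(\varepsilon,A)^2/4)\le1/\mathbb P(A)$.*

For $v\in E$ we define

$$M(v)=\|\xi-v\|_1-f(\xi),\qquad Q(v)^2=\sum_i\min(v_i^2,\xi_i^2).$$

Thus $M(v)\ge0$ measures how far $v$ is from being a best approximation to $\xi$. It vanishes at $h^0=\xi-\Delta_1(\Phi\xi)$.

The quantity $Q(v)$ ignores the amount by which coordinates of $v$ exceed the noise. The next Proposition shows that for best approximations it nevertheless controls the euclidean norm. The reason is that large coordinates of the residual form a sparse vector $a$ with $f(\xi-a)$ much smaller than $f(\xi)$. By symmetry, as in Anderson's inequality [1], this is unlikely for each fixed $a$.

**Proposition 2.3.** *Let $J$ be a set of $n\ge1$ indices and let $\tau>0$. There are random variables $Y,Z\ge0$ with $\mathbb EY\le3$ and $\mathbb EZ\le(2\mathbb EQ(h^0)^2)^{1/2}$ such that, simultaneously for all $v\in E$,*

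$$\operatorname{dist}\big(v|J,\,M(v)B_1\big)\le C\sqrt{\log2n}\,\Big(\tau+Z+Q(v)\sqrt{Y+\log(2n+\|v\|_2/\tau)}\Big).\tag{6}$$

*The constant $C$ is absolute.*

*Proof.* Write $\xi_i=\varepsilon_it_i$, where $t_i=|\xi_i|$ and $\varepsilon$ is a uniform sign vector independent of $t$. We condition on $t$. For another sign vector $\varepsilon'$ put $\xi'=(\varepsilon_i't_i)$. For every $w\in\mathbb R^N$,

$$\|\xi'-w\|_1\le\|\xi-w\|_1+2\sum_{i:\ \varepsilon'_i\ne\varepsilon_i}\min(|w_i|,t_i).\tag{7}$$

Let $\mu$ be a conditional median of $f(\xi)$ and put $Z=|f(\xi)-\mu|$. If $\xi^{(i)}$ is $\xi$ with the $i$-th sign changed, then (7) gives $f(\xi^{(i)})-f(\xi)\le2\min(|h_i^0|,t_i)$. By the Poincaré inequality on the cube,

$$\operatorname{Var}_\varepsilon f(\xi)\le\frac12\sum_i\mathbb E_\varepsilon\big(f(\xi^{(i)})-f(\xi)\big)_+^2\le2\mathbb E_\varepsilon Q(h^0)^2 .$$

A median minimises the mean absolute deviation, so the bound on $\mathbb EZ$ follows.

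For $a\in\mathbb R^N$ let $A_a=\{\varepsilon':f(\xi'-a)\ge\mu\}$. We have

$$2f(\xi')\le f(\xi'-a)+f(-\xi'-a).$$

So whenever $f(\xi')\ge\mu$, one of $\pm\varepsilon'$ belongs to $A_a$. Hence $\mathbb P(A_a)\ge1/4$.

Consider the vectors $a=\tau n^{-1/2}\nu$ with $\nu\in\mathbb Z^J$, and give them the weights $\omega(a)=\prod_{\nu_i\ne0}(4n\nu_i^2)^{-1}$. Then $\omega(0)=1$ and $\sum_a\omega(a)\le(1+1/n)^n\le e$. Put

$$Y=\log\sum_a\omega(a)\exp\big(d_T(\varepsilon,A_a)^2/4\big).$$

Then $Y\ge0$, and Theorem 2.2 with Jensen's inequality gives $\mathbb EY\le\log4e\le3$. For all these vectors $a$,

$$d_T(\varepsilon,A_a)^2\le4\big(Y+\log(1/\omega(a))\big).\tag{8}$$

Now take any $v\in E$ and write $M=M(v)$, $Q=Q(v)$. Define $b_i=\xi_i-v_i$ if $i\in J$ and $|v_i|\ge t_i$, and $b_i=0$ otherwise. Then

$$\|v|J+b\|_2\le Q,\qquad\|b\|_\infty\le2\|v\|_2.\tag{9}$$

For $1\le K\le n$, form $a$ by keeping $K$ largest coordinates of $b$ and rounding them towards zero to multiples of $\tau n^{-1/2}$. We have

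$$\|\xi-v-a\|_1=f(\xi)+M-\|a\|_1 .$$

Also $\min(|v_i+a_i|,t_i)\le\min(|v_i|,t_i)$, because $a_i\ne0$ implies $|v_i|\ge t_i$. Every $\varepsilon'\in A_a$ satisfies $\mu\le\|\xi'-v-a\|_1$. We apply (7) with $w=v+a$ and choose the best $\varepsilon'$ to get

$$\mu\le f(\xi)+M-\|a\|_1+2Q\,d_T(\varepsilon,A_a).$$

By (9), $\log(1/\omega(a))\le CK\log(2n+\|v\|_2/\tau)$. Rounding loses at most $\tau\sqrt K$ in $\ell_1$ norm. Let $b^*$ be the decreasing rearrangement of $(|b_i|)$. Using (8) we obtain, for all $K\le n$,

$$\sum_{j\le K}b_j^*\le M+W\sqrt K,\qquad W=\tau+Z+CQ\sqrt{Y+\log(2n+\|v\|_2/\tau)}.\tag{10}$$

We claim that $\operatorname{dist}(b,MB_1)\le W\sqrt{1+\log n}$. We may assume $\|b\|_1>M$. Choose $0<\lambda\le b_1^*$ with $\sum_j(b_j^*-\lambda)_+=M$, and let $K_0$ be the number of $j$ with $b_j^*\ge\lambda$. For $K\ge K_0$, (10) reads

$$\sum_{j\le K}\min(b_j^*,\lambda)\le W\sqrt K .$$

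Hence $\min(b_K^*,\lambda)\le W/\sqrt K$. The same holds for $K<K_0$, since $\lambda\le W/\sqrt{K_0}$. Therefore

$$\operatorname{dist}(b,MB_1)^2\le\sum_{K\le n}\min(b_K^*,\lambda)^2\le W^2(1+\log n).$$

Together with (9) this proves (6). □

Next we bound $Q$ in terms of $p$. We resample one observation at a time, and use the fact that the fit passes through at most $p$ observations. Leave-one-out arguments are familiar for random designs [10], and losses which are quadratic near zero and linear far from it are used for quantile estimators in [17].

**Proposition 2.4.** *Let $\xi$ be regular of level $1$, let $h$ be given by (2), and let $S$ be any fixed set of indices. Put $u=(h-x)|S^c$ and*
$$R=4\kappa p+\mathbb E\|h|S\|_1+\|x|S^c\|_1 .$$
*Then*

$$\mathbb E\sum_i(|u_i|-2)_+\le R,\qquad\mathbb E\sum_i\big(\min(u_i^2,4)+\min(u_i^2,\xi_i^2)\big)\le2\kappa R.\tag{11}$$

*Proof.* Let $z=\Delta_1(\Phi(x+\xi))$. All expectations are finite because $\|z\|_1\le\|x+\xi\|_1$. Put $\psi_i(t)=t\operatorname{sgn}z_i$ if $z_i\ne0$, and $\psi_i(t)=|t|$ if $z_i=0$. Since $h\in E$, the derivative of the $\ell_1$ norm at $z$ in the direction $h$ is non-negative. That is, $\sum_i\psi_i(h_i)\ge0$. Each $\psi_i$ is 1-Lipschitz and vanishes at zero, so

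$$-\sum_{i\notin S}\psi_i(u_i)\le\|h|S\|_1+\|x|S^c\|_1.\tag{12}$$

If $z$ vanishes on a set $T$ of $p+1$ indices, then $(x+\xi)|T$ lies in a fixed subspace of dimension at most $p$. This has probability zero. Hence

$$\sum_i\mathbb P(z_i=0)\le p.\tag{13}$$

Fix $i\notin S$, condition on all $\xi_j$ with $j\ne i$, and drop the index $i$. By Remark 2, $u=\xi-z$ is the point nearest to $\xi$ in a fixed closed interval $I$. Put $\pi=\mathbb P(\xi\in I)=\mathbb P(z=0)$ and $\Psi=-\mathbb E\psi(u)$. By (12) and (13) it suffices to show

$$\mathbb E(|u|-2)_+\le4\kappa\pi+\Psi,\qquad\mathbb E\big(\min(u^2,4)+\min(u^2,\xi^2)\big)\le2\kappa(4\kappa\pi+\Psi).\tag{14}$$

Let $a$ be the point of $I$ nearest to zero. By symmetry we may assume $a\ge0$. Then $\psi(u)\le a(1_{\xi\ge a}-1_{\xi<a})+|u-a|$, so

$$\Psi\ge a\,\mathbb P(|\xi|<a)-\mathbb E|u-a|.\tag{15}$$

Suppose $a\ge3/2$. Then

$$\mathbb E|u-a|\le\mathbb E(\xi-a)_+\le\frac{\mathbb E\xi_+^2}{4a}\le\frac1{12}.$$

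Chebyshev's inequality and (15) give $\Psi\ge a-1/a-1/12\ge a-3/4$. The left sides in (14) are at most $(a-2)_++1/12$ and $5$ respectively. Since $\kappa\ge4$, (14) holds.

Suppose $a<3/2$. Then $I\cap[-2,2]$ has length at least $\min(|I|,1/2)$, so $\min(|I|,1)\le2\kappa\pi$. Since $|u-a|\le\min(|I|,|\xi|)$, both $\mathbb E|u-a|$ and $\mathbb E|u-a|^2$ are at most $2\kappa\pi$. Now (15) gives

$$2a^2/\kappa\le2\kappa\pi+\Psi .$$

The left sides in (14) are at most $\mathbb E|u-a|\le2\kappa\pi$ and $2\mathbb Eu^2\le4a^2+8\kappa\pi$ respectively. So (14) holds again. □

We now combine the two Propositions and remove the dependence on $N$.

**Proposition 2.5.** *Let $\xi$ be regular of level $1$. Suppose that a random vector $v\in E$ can be written as $v=v'+v''$ with*

$$\mathbb E\|v'\|_1+\mathbb E\|v''\|_2^2+\mathbb EQ(v)^2\le C_0p.\tag{16}$$

*Then $\mathbb E\operatorname{dist}(v,M(v)B_1)\le C\sqrt p\log2p$, where $C$ depends on $C_0$ and $\kappa$.*

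*Proof.* By (16), $\mathbb E\|v\|_2\le Cp$. Proposition 2.4 with $x=0$ and $S=\emptyset$ gives $\mathbb EQ(h^0)^2\le Cp$.

Let $P$ be the orthogonal projection onto $E$ and let $J=\{i:\|Pe_i\|_2>1/p\}$. Since $\sum_i\|Pe_i\|_2^2=p$, we have $\#J\le p^3$. If $J$ is non-empty, we apply (6) with $\tau=1$ and then the Cauchy–Schwarz and Jensen inequalities:

$$\mathbb E\operatorname{dist}(v|J,M(v)B_1)\le C\sqrt{\log2p}\,\Big(\sqrt p+\sqrt p\sqrt{3+\log(2p^3+Cp)}\Big)\le C\sqrt p\log2p .$$

For $i\notin J$ we have $|v_i|\le\|v\|_2/p$. Therefore

$$\|v|J^c\|_2^2=\langle v|J^c,\,v'+v''\rangle\le\frac{\|v\|_2\|v'\|_1}p+\|v|J^c\|_2\|v''\|_2 .$$

It follows that $\|v|J^c\|_2\le\|v''\|_2+(\|v\|_2\|v'\|_1/p)^{1/2}$. By Cauchy–Schwarz, the expectation of the right side is at most $C\sqrt p$. □

**Theorem 2.6.** *Let $X$ be any $N\times p$ matrix of rank $p$ and let $\xi$ be regular of level $\eta$. The least absolute deviations fit to $X\theta+\xi$ satisfies*

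$$\mathbb E\|X\hat\theta-X\theta\|_2\le C\eta\sqrt p\,\log2p,$$

*where $C$ depends only on $\kappa$.*

*Proof.* By homogeneity we may take $\eta=1$. The error is $h^0$. Let $v''$ be $h^0$ with its coordinates truncated to $[-2,2]$, and let $v'=h^0-v''$. Proposition 2.4 with $x=0$ and $S=\emptyset$ gives (16). Since $M(h^0)=0$, Proposition 2.5 finishes the proof. □

**Theorem 2.7.** *Suppose that $\Phi$ satisfies RIP$(2k,\delta)$ with $\delta<4/\sqrt{41}$ and that $\xi$ is regular of level $\eta$. For every $x\in\mathbb R^N$ the error (2) satisfies*

$$\mathbb E\|h\|_2\le C\Big(\eta\sqrt p\,\log2p+\eta\sqrt k+\frac{\sigma_k^1(x)}{\sqrt k}\Big),$$

*where $C$ depends only on $\kappa$, $\delta$ and the operator norm $\|\Phi\|$.*

In regression we may choose $\Phi$ with orthonormal rows. Then $\|\Phi\|=1$, and the hypothesis says that $\|X\theta|T\|_2^2\le\delta\|X\theta\|_2^2$ for all $\theta$ and all sets $T$ of $2k$ observations.

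*Proof.* Take $\eta=1$. Let $S$ be a set of $k$ largest coordinates of $x$ and let $s=\sigma_k^1(x)$. With $u$ as in Proposition 2.4, let $h''$ be $u$ with its coordinates truncated to $[-2,2]$, and let $h'=h-h''$. Put $a=\mathbb E\|h'\|_1$ and $b^2=\mathbb E\|h''\|_2^2$.

Since $h'|S=h|S$, the first inequality in (11) gives

$$\mathbb E\big(\|h'\|_1-2\|h'|S\|_1\big)\le4\kappa p+2s .$$

We have $\Phi h'=-\Phi h''$, so taking expectations in (4) gives $a\le C(p+s+\sqrt k\,b)$. The second inequality in (11) gives $b^2\le2\kappa R\le C(p+s+a)$. Solving these inequalities we get

$$a+b^2+R\le C(p+k+s).\tag{17}$$

By (5), $\mathbb E\|h\|_2\le C(p+k+s)/\sqrt k$. This proves the theorem if $\max(k,s)\ge p$.

Now assume $k,s\le p$. Using $\min(x_i^2,\xi_i^2)\le|x_i\xi_i|$ and (11) we get

$$\mathbb EQ(h)^2\le k+4\kappa R+2s\le Cp .$$

With (17) this shows that $h$ satisfies (16). So $h=w'+w''$, where $\|w'\|_1\le M(h)$ and $\mathbb E\|w''\|_2\le C\sqrt p\log2p$. Applying (3) to $r=\xi-h$ we obtain

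$$\|w'\|_1\le2\|w'|S\|_1+2\sqrt k\|w''\|_2+2\|\xi|S\|_1+2s .$$

Since $\Phi w'=-\Phi w''$, inequalities (4) and (5) give

$$\|w'\|_2\le C\Big(\|w''\|_2+\frac{\|\xi|S\|_1+s}{\sqrt k}\Big).$$

It remains to take expectations and note that $\mathbb E\|\xi|S\|_1\le k$. □

We return to compressed sensing, where we need no density condition. Put

$$m=\lceil d/\log^2N\rceil,\qquad\beta=\max\{\|\Phi c\|_2:\ c\in\Sigma_m,\ \|c\|_2=1\},\qquad\Lambda=\min\big(\beta\log N,\sqrt{d/k}\big).$$

**Theorem 2.8.** *Suppose that $\Phi$ satisfies RIP$(2k,\delta)$ with $\delta<4/\sqrt{41}$. For every $x$ and every $\xi$ with independent symmetric coordinates,*

$$\mathbb E\|\Delta_1(\Phi(x+\xi))-x\|_2\le C\Big(\frac{\sigma_k^1(x)}{\sqrt k}+\Lambda\,\mathbb E\|\xi\|_2\Big).\tag{18}$$

*In particular, if $D$ is a diagonal matrix of independent random signs, then for every $x$*

$$\mathbb E\|\Delta_1(\Phi Dx)-Dx\|_2\le C\Lambda\,\sigma_k^2(x).\tag{19}$$

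*Both estimates hold for any measurable choice of minimisers in (1).*

*Proof.* We condition on $t=(|\xi_i|)$ and put $\tau=\|t\|_2$. Let $r$ and $S$ be as in (3), and let $s=\sigma_k^1(x)$. The columns of $\Phi$ have norm at most $\sqrt2$, so $\mathbb E\|\Phi\xi\|_2\le\sqrt2\tau$.

Write $\xi=T\varepsilon$ with $T=\operatorname{diag}(t)$, and let $\Pi$ be the orthogonal projection onto the row space of $\Phi T$. Then $\Phi\xi=\Phi T\Pi\varepsilon$, so

$$f(\xi)\le\|T\Pi\varepsilon\|_1\le\tau\|\Pi\varepsilon\|_2 .$$

Thus $\mathbb Ef(\xi)\le\tau\sqrt d$. Since $\Phi r=\Phi\xi$, inequalities (3), (4) and (5) give

$$\mathbb E\|r\|_2\le C(s+\tau\sqrt d)/\sqrt k.\tag{20}$$

It remains to prove (18) with $\beta\log N$ in place of $\Lambda$. By (20) we may assume $s<\tau\sqrt d$.

The vector $v=\xi-r$ lies in $E$, and satisfies $Q(v)\le\tau$ and $\mathbb E\|v\|_2\le C\tau\sqrt d$. Also $Q(h^0)\le\tau$. Put $M=M(v)=\|r\|_1-f(\xi)$. Let $r'$ be the point of $MB_1$ nearest to $r$, and let $r''=r-r'$. Proposition 2.3 with $J=\{1,\dots,N\}$ gives

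$$\mathbb E\|r''\|_2\le\tau+\mathbb E\operatorname{dist}(v,MB_1)\le C\tau\log N .$$

Projection onto an $\ell_1$ ball is soft thresholding, so $\|r'\|_1=M$ and $\|r''\|_1=f(\xi)$. Splitting $r''$ into blocks of $m$ coordinates in decreasing order of magnitude, we get

$$\|\Phi r''\|_2\le\beta\big(\|r''\|_2+f(\xi)/\sqrt m\big).$$

Since $\sqrt{d/m}\le\log N$ and $\beta\ge\sqrt{1-\delta}$, it follows that

$$\mathbb E\|\Phi r'\|_2\le\mathbb E\|\Phi\xi\|_2+\mathbb E\|\Phi r''\|_2\le C\beta\tau\log N .$$

By (3), $\|r'\|_1-2\|r'|S\|_1\le2\sqrt k\|r''\|_2+2s$. Applying (4) and (5) to $r'$ proves (18).

For (19), condition on the signs in $S$ and apply (18) with signal $Dx|S$ and noise $Dx|S^c$. □

For example, let $\Phi$ consist of the identity and a normalised Hadamard matrix, and let $k$ be a small multiple of $\sqrt d$. Then $\beta\le\sqrt2$, so (19) holds with constant $C\log N$. The estimate (20), which corresponds to Theorem 1.1, gives $Cd^{1/4}$.

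## 3 Examples and comments

**A logarithm is necessary in regression.** We show that for every large $p$ there is a kernel of dimension $p$ such that, for standard Gaussian $\xi$, $x=0$ and any choice of minimisers,

$$\mathbb E\|h\|_2\ge c\sqrt{p\log p}.\tag{21}$$

Let $n$ be a large multiple of 4, and put $\gamma=2/n^2$ and $q=64^n$. Take $\omega\in\{-1,1\}^n$ and $A\subset\{1,\dots,n\}$ with $\#A=3n/4$. Let $b_{\omega,A}$ be the vector with coordinates $\omega_i$ on $A$ and $\omega_i/n$ off $A$, divided by its $\ell_1$ norm $\nu=(3n+1)/4$. The columns of $\Phi$ lie in $\mathbb R^n\oplus\mathbb R^{2^n}$ and are of three kinds:

1. $q$ copies of each $(e_i,0)$;
2. the vectors $(2(1+\gamma)b_{\omega,A},\,e_\omega)$, whose coefficients we denote by $z_{\omega,A}$;
3. the vectors $(0,-e_\omega)$, whose coefficients we denote by $z_\omega$.

Suppose $\Phi z=(y,0)$, where $y$ has sign vector $s\in\{-1,1\}^n$. We claim that

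$$\|y\|_1\le\|z\|_1+2\gamma(|z_s|+|z_{-s}|).\tag{22}$$

Fix $\omega$, and let $t^+$ and $t^-$ be the sums of the positive and negative parts of the numbers $z_{\omega,A}$. Then $z_\omega=t^+-t^-$. So the coefficients attached to $\omega$ have total $\ell_1$ norm $2\max(t^+,t^-)$. Their contribution to $\langle s,y\rangle$ is

$$2(1+\gamma)\sum_Az_{\omega,A}c_A,\qquad c_A=\langle s,b_{\omega,A}\rangle .$$

If $\omega\ne\pm s$, then $|c_A|\le1-\gamma$ and $|c_A-c_{A'}|\le2/3\le1-\gamma$. The contribution is then at most $2(1-\gamma^2)\max(t^+,t^-)$. If $\omega=\pm s$, it is at most $2(1+\gamma)|z_\omega|$. Columns of the first kind contribute at most the $\ell_1$ norm of their coefficients. Summing gives (22).

Write $\xi=\xi'+\xi''$, where $\xi'$ is the part on columns of the first kind. Then $\Phi\xi'=(y,0)$ with $y=\sqrt q\,g$ and $g$ standard Gaussian. We have $\mathbb P(|g_i|<t)\le0.8t$. By Markov's inequality and a union bound, with probability at least $1/2$ we have $|g_i|\ge0.1$ on some set $A$ of size $3n/4$, and $|g_i|\ge0.1/n$ for all $i$.

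On this event $y-0.1\sqrt q\,\nu b_{s,A}$ lies in the same orthant as $y$. We represent it by columns of the first kind, and represent $0.1\sqrt q\,\nu b_{s,A}$ by one column of each other kind. This gives

$$f(\xi')\le\|y\|_1-0.1\sqrt q\,\nu\frac\gamma{1+\gamma}\le\|y\|_1-\frac{\gamma n\sqrt q}{20}.$$

The vector $z=\xi'-h$ satisfies $\Phi z=(y,0)$ and $\|z\|_1\le f(\xi')+2\|\xi''\|_1$. Moreover $z_{\pm s}=-h_{\pm s}$. So on our event (22) yields

$$4\gamma\|h\|_2\ge\gamma n\sqrt q/20-2\|\xi''\|_1 .$$

Since $\mathbb E\|\xi''\|_1\le2\cdot4^n$ and $\sqrt q=8^n$, we get $\mathbb E\|h\|_2\ge cn\sqrt q$.

The matrix has at most $2nq$ columns. Given $p$, take the largest admissible $n$ with $2nq\le p$, and add zero columns until the kernel has dimension $p$. Then $p\log p\le Cn^2q$, and (21) follows.

**The constant in Theorem 2.8.** Fix $0<\delta<4/\sqrt{41}$ and $b\ge1$. Let $d$ be large, $N\ge3d^3$ and $k\log N\le cd$. We construct a matrix with RIP$(2k,\delta)$ and $\beta\le4b$ for which the constant in (19) is at least $c\min(b\log N,\sqrt{d/k})$.

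Put $d_0=\lfloor d/20\rfloor$ and $n=d-1-d_0$, so that $n\ge16d_0$. Number the columns from $0$ to $N-1$. Divide the non-zero indices into classes $T_{i,a}$, with $1\le i\le n$ and $a\in\{-1,0,1\}$, each of size at least $d^2$. There are vectors $g_1,\dots,g_{N-1}\in\mathbb R^{d_0}$ such that

1. they form a matrix with RIP$(\max(2k,m),\delta/4)$;
2. the convex hull of each class contains the ball of radius $1/(2\sqrt{d_0})$ centred at zero.

Indeed, take independent Gaussian vectors with covariance $I/d_0$. The first property holds with high probability by [2].

For the second, take a $1/(4\sqrt{d_0})$-net of the unit sphere with at most $(9\sqrt{d_0})^{d_0}$ points. For a fixed net point $y$ and a fixed class, the probability that $\langle y,g_j\rangle<d_0^{-1/2}$ throughout the class is at most $0.85^{d^2}$. With high probability this happens for no net point and no class. Since $\|g_j\|_2\le2$, the support function of each class is then at least $1/(2\sqrt{d_0})$ on the whole sphere.

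Let $\alpha=\min\big(b/\sqrt m,\ \delta/(16\sqrt k)\big)$ and define columns in $\mathbb R\oplus\mathbb R^n\oplus\mathbb R^{d_0}$ by

$$\phi_0=(1,0,0),\qquad\phi_j=(a\alpha,\ \alpha e_i,\ g_j)\quad\text{for }j\in T_{i,a}.$$

The terms containing $\alpha$ change $\Phi v$ by at most $\sqrt2\alpha\|v\|_1$ in norm. Hence $\Phi$ satisfies RIP$(2k,\delta)$ and $\beta\le4b$. It is surjective by the second property.

Let $x$ have $x_0=\alpha\sqrt n$, one coordinate equal to $n^{-1/2}$ in each class $T_{i,0}$, and zeros elsewhere. Then $0<\sigma_k^2(x)\le1$. If $\varepsilon_0,\dots,\varepsilon_n$ are the signs which $D$ puts on these coordinates, then

$$\Phi Dx=\big(\varepsilon_0\alpha\sqrt n,\ \alpha n^{-1/2}(\varepsilon_i)_{i=1}^n,\ w\big),\qquad\mathbb E\|w\|_2^2\le2 .$$

With probability at least $1/2$ we have $\|w\|_2\le2$. For each $i$ we can then write $\varepsilon_iw/\sqrt n$ as a convex combination $\sum\lambda_jg_j$ over the class $T_{i,\varepsilon_0\varepsilon_i}$. Put $z_j=\varepsilon_i\lambda_j/\sqrt n$ on these classes and $z_j=0$ elsewhere. Then $\Phi z=\Phi Dx$ and $\|z\|_1=\sqrt n$.

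The middle $n$ rows force every solution to have $\ell_1$ norm at least $\sqrt n$ on the non-zero indices. So every minimiser vanishes at index $0$, and its error is at least

$$\alpha\sqrt n\ge c\min(b\log N,\sqrt{d/k}).$$

Thus $\Lambda$ has the right order as a function of $\beta$, $N$, $d$ and $k$ in this range. In particular, RIP and random signs alone do not give Theorem 1.2 with a bounded constant, even when $d$ is of order $k\log N$.

**Remarks on the assumptions.** Let $E=\{v\in\mathbb R^{p+1}:\ 2v_0=v_1+\dots+v_p\}$. The fit reproduces $\xi_1,\dots,\xi_p$, so $h_0=(\xi_1+\dots+\xi_p)/2$. Deterministic errors of size $\eta$ can therefore produce an error of order $\eta p$. So can identically distributed errors with median zero and non-zero mean. Hence symmetry in Theorem 2.6 cannot be replaced by the assumption of median zero, which is customary for regular designs.

Two points remain open. There is a gap of $\sqrt{\log p}$ between Theorem 2.6 and (21), and we do not know the exact power of the logarithm. Also, Proposition 2.4 uses the rule for breaking ties. When the minimiser is not unique, Theorems 2.6 and 2.7 are therefore proved for the lexicographic choice only.
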